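# Minimax Classification from Positive, Unlabeled and Locally Biased Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased negative (bN) data improve positive-unlabeled (PU) learning in experiments, yet the error bound of Hsieh, Niu and Sugiyama for this PUbN problem has no better order than the PU bound. We determine how large the improvement can be when the bias is localized: negatives are hidden only inside an unknown region from a VC class, and there with probability at least $\gamma$. For known priors with positive prior in $[1/4,3/4]$, we find the minimax excess risk in the worst case over classes of given VC dimensions, for all three sample sizes. The bounds match up to logarithms and, for $\gamma>1/2$, a constant depending on $\gamma$. The rate has a threshold at $\gamma=1/2$, above which the complexity of the region costs no positive examples. Moreover, it can be out of reach for proper learners. For halfspaces in fixed dimension at least three, with $\gamma=1$, hidden mass $n^{-1/2}$, $n$ positive examples and $n^2$ examples of each other kind, every proper learner has worst-case excess risk $\Omega(n^{-1/2})$. Our improper learner achieves $O(n^{-3/4}\ln^2 n)$.

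## 1. Introduction

PU learning builds a binary classifier from positive (P) and unlabeled (U) examples. Often some negative examples are also available, but they miss part of the negative class. A collection of irrelevant documents, for instance, may omit entire topics.

Hsieh et al. (2019) formalized this situation as PUbN classification. Their method estimates the probability that an input can be labeled and then minimizes a weighted empirical risk over a model class. Their Theorem 2 bounds its excess surrogate risk by $O(n_{\rm P}^{-1/2}+n_{\rm bN}^{-1/2}+n_{\rm U}^{-1/2})$ for standard models, plus terms due to the first step. Discarding the bN data already gives $O(n_{\rm P}^{-1/2}+n_{\rm U}^{-1/2})$. Their analysis therefore leaves open how much the third sample can contribute, and whether weighted risk minimization can extract that contribution.

We answer both questions for the kind of bias used in their experiments, where certain categories of negatives are absent or under-represented. We assume that these categories form an unknown region from a class of finite VC dimension. The region may also contain positives, and no classifier in the model needs to be accurate.

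In general such a region cannot be identified, because areas rich in positives also contain few bN examples. Our method exploits this ambiguity. For each classifier, it covers the hidden negatives by a small set, and pays for those it misses by relabeling a mostly positive set.

We make three contributions.

1. We give a learner that can be polynomially more accurate than any learner using only two of the samples (Theorem 1).
2. For positive priors in $[1/4,3/4]$, we prove a lower bound for worst-case classes that matches it up to logarithms, with a $\gamma$-dependent constant when $\gamma>1/2$ (Theorem 2). The bounds reveal a threshold at $\gamma=1/2$.
3. We show that for halfspaces, a learner that must output a member of the model can be polynomially worse, even if it knows the region (Theorem 3). This applies to the method of Hsieh et al. with a linear model, whatever its weights and surrogate loss.

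**Relation with PU Learning.** Risk rewriting for PU data is due to du Plessis et al. (2014), and Niu et al. (2016) compared the resulting two-sample bounds. Mansouri and Ben-David (2025) proved nearly matching lower bounds for agnostic PU learning. Searching for a set with many unlabeled and few labeled points goes back to Liu et al. (2002). Obstacles to proper learning from positive examples appear in Lee et al. (2025) and Ben-David et al. (2026). These works do not consider bN data. In our problem proper learning is always possible, and the separation concerns its rate.

**Relation with Dataset Shift.** In the basic transfer model of Hanneke and Kpotufe (2019), using the better of two samples is minimax optimal. Reeve et al. (2021) gain from combining samples under nonparametric assumptions on their relation. Our greedy covering step resembles the Rejectron algorithm of Goldwasser et al. (2020), whose guarantee has a square-root dependence on VC dimension over sample size. Relabeling lets us stop after logarithmically many rounds and obtain a linear dependence. The idea that leaving the model can pay for estimation error is familiar from aggregation (Audibert, 2007).

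## 2. Problem Setting

### 2.1. PUbN Classification

Let $(x,y,s)$ take values in $\mathcal X\times\{\pm1\}^2$, with $s=+1$ whenever $y=+1$. We call an example *hidden* if $s=-1$. Define the measures
$$a(E)=p(x\in E,\,y=+1),\quad b(E)=p(x\in E,\,y=-1,\,s=+1),\quad h(E)=p(x\in E,\,s=-1),$$
and let $u=a+b+h$. The total masses $\pi$, $\rho$ and $\kappa=1-\pi-\rho$ of $a,b,h$ are positive and known. The learner receives independent i.i.d. samples from $a/\pi$, $b/\rho$ and $u$, of sizes $n_{\rm P},n_{\rm bN},n_{\rm U}\ge1$. We write
$$n=\min(n_{\rm P},n_{\rm U}),\qquad m=\operatorname{median}(n_{\rm P},n_{\rm bN},n_{\rm U})\ge n .$$

We identify a classifier with the set $D$ that it labels negative. Its zero-one risk is $R(D)=1-\pi+L(D)$, where
$$L=a-b-h=2a-u=u-2(b+h).$$
Excess risk is measured against $\inf_{D\in\mathcal G}R(D)$, where $\mathcal G$ has VC dimension at most $d$ and $d\ge1$. Learners may be randomized. A learner is *proper* if its output lies in $\mathcal G$. The usual measurability conditions are assumed.

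### 2.2. Classification from Two Samples

Minimizing the empirical version of $2a-u$ over $\mathcal G$ gives expected excess risk $O(\sqrt{d/n})$, by the VC inequality (Boucheron et al., 2005, Section 3).

If $n_{\rm bN}>n$, we can instead drop the smallest sample. Let $V=a-b$ if $n_{\rm P}\ge n_{\rm U}$, and $V=u-2b$ otherwise. Then
$$L\le V\le L+2h, \tag{1}$$
and $V$ is estimated from two samples of size at least $m$. Its empirical minimizer has expected excess risk $O(\kappa+\sqrt{d/m})$.

### 2.3. Localized Bias

Let $\mathcal H$ be a class of sets of VC dimension at most $k$, and let $\gamma\in(0,1]$. We say that the bias is *$(\mathcal H,\gamma)$-localized* if some $H^*\in\mathcal H$ satisfies
$$h(\mathcal X\setminus H^*)=0,\qquad h(E)\ge\gamma\,(b+h)(E)\quad\text{for all }E\subseteq H^*. \tag{2}$$
Inside $H^*$, the probability of hiding a negative may vary arbitrarily in $[\gamma,1]$. The learner knows $\mathcal H$ and $\gamma$, but not $H^*$.

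Consider the latent-category model of Hsieh et al., with the category determined by $x$. There $H^*$ is the union of the categories that lose examples. The case $\gamma=1$ means that each category is either fully represented or absent.

Let $\mathfrak M(\mathcal G,\mathcal H)$ be the infimum over learners of the largest expected excess risk among distributions that have the given priors and satisfy (2).

## 3. Method

This section describes the learner and states its guarantee. All theorems are proved in the Appendix.

### 3.1. Risk Estimator

A candidate consists of $D\in\mathcal G$ and two subsets $T,W\subseteq D$. It represents the classifier $D\setminus T$, which relabels $T$ as positive. We evaluate it by the PU formula inside $W$ and by $V$ elsewhere:
$$J(D,T,W)=L(W\setminus T)+V\big(D\setminus(T\cup W)\big).$$
By (1),
$$L(D\setminus T)\le J(D,T,W)\le L(D)-L(T)+2h(D\setminus W). \tag{3}$$
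Thus $J$ never understates the risk. We look for pairs in which the gain $L(T)$ pays for the uncovered hidden mass. We also want $u(W)$ to be small, since the smallest sample enters $J$ only through $W$.

### 3.2. Algorithm

Define
$$N=\begin{cases}\min(n_{\rm U},n_{\rm P})&\text{if }\gamma\le1/2,\\ \min(n_{\rm U},n_{\rm bN})&\text{if }\gamma>1/2,\end{cases}\qquad \Lambda=\ln(eN),\qquad \xi=\frac{d\Lambda}{n}.$$
The algorithm is needed only when $n_{\rm bN}>n\ge2$, in which case $N\ge n$. We add $\emptyset$ to $\mathcal H$, which raises its VC dimension by at most one.

Step 1 takes $\lfloor N/2\rfloor$ points from each sample that it uses. Hats denote empirical measures computed from these points, and tildes those computed from the remaining points. They are scaled to have masses $\pi$, $\rho$ and $1$.

**Algorithm 1 (Cover and Relabel).**

**Step 1.** Form $\mathcal G_0$ by keeping one member of $\mathcal G$ for each labeling that $\mathcal G$ induces on $\lfloor n/2\rfloor$ of the Step 1 U points. For each $D\in\mathcal G_0$, list pairs $(T,W)$ as follows.

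- *If $\gamma\le1/2$.* Let $W$ maximize $(1-\gamma/2)(\hat u-\hat a)-\hat b$ over the sets $D\cap H$ with $H\in\mathcal H$. Let $T$ maximize $2\hat a-\frac54\hat u$ over the sets $D\cap(H\triangle H')$ with $H,H'\in\mathcal H$. List $(T,W)$ and $(T,\emptyset)$.
- *If $\gamma>1/2$.* Put $\beta=2\gamma-1$, $\ell=\lceil32/\beta\rceil$, $M=\ell\lceil\log_2N\rceil$ and $W_0=\emptyset$. For $j=0,\dots,M-1$, let $E_j$ maximize $(1-\beta/2)\hat u-2\hat b$ over the sets $(D\cap H)\setminus W_j$ with $H\in\mathcal H$, and put $W_{j+1}=W_j\cup E_j$. List $(W_i\setminus W_j,\,W_j)$ for all $0\le j\le i\le M$.

**Step 2.** Let $\lambda=\min\{\gamma,\sqrt{\gamma\xi/\kappa}\}$. Return $D\setminus T$ for a listed triple minimizing
$$\tilde J(D,T,W)=(2\tilde a-\tilde u)(W\setminus T)+\tilde V\big(D\setminus(T\cup W)\big)+6\lambda\,\tilde u(W).$$

Reducing $\mathcal G$ to a finite class with unlabeled data is standard; see, for example, Alon et al. (2019). We make no claim of computational efficiency.

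### 3.3. Estimation Error Bound

The rate is
$$\boxed{\ \Psi=\min\left\{1,\ \sqrt{\frac dm}+\min\left\{\kappa,\ \sqrt{\frac dn},\ \sqrt{\frac{\kappa d}{\gamma n}}+\frac{k}{\gamma N}\right\}\right\}.\ }$$

**Theorem 1.** *For all priors, sample sizes and $\gamma\in(0,1]$, and all classes $\mathcal G,\mathcal H$ of VC dimensions at most $d,k$,*
$$\mathfrak M(\mathcal G,\mathcal H)\le C\,\Psi\ln^2(eN).$$
*The constant $C$ is absolute for $\gamma\le1/2$ and depends only on $\gamma$ for $\gamma>1/2$.*

The first two entries of the inner minimum come from Section 2.2, and the third from Algorithm 1. In the third, the PU error shrinks by the factor $\sqrt{\kappa/\gamma}$. Not knowing the region costs only $k/(\gamma N)$, with no square root.

## 4. Lower Bounds

### 4.1. Arbitrary Learners

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all priors with $\pi\in[1/4,3/4]$, all sample sizes, all $\gamma\in(0,1]$ and all $d\ge1$, $k\ge0$, there are classes $\mathcal G,\mathcal H$ on a finite domain, of VC dimensions at most $d,k$, such that*
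$$\mathfrak M(\mathcal G,\mathcal H)\ge c\,\Psi .$$

For an example, take $\pi=1/2$, $d=1$, $k=n$, $\kappa=n^{-1/2}$, $n_{\rm P}=n$ and $n_{\rm U}=n_{\rm bN}=n^2$. Theorems 1 and 2 give the following worst-case rates, up to logarithms.

| Setting | Rate |
|---|---|
| Any $\gamma\le1/2$ | $n^{-1/2}$ |
| Any fixed $\gamma>1/2$ | $n^{-3/4}$ |
| $\gamma=1$, with any one sample reduced to a single point | $n^{-1/2}$ |

The exponent jumps at $\gamma=1/2$, and the faster rate requires all three samples.

### 4.2. Proper Learners

Algorithm 1 leaves the model when it relabels $T$. Leaving the model is necessary even for linear classifiers and a known region.

**Theorem 3.** *Let $\mathcal G$ be the affine halfspaces of $\mathbb R^r$ with $r\ge3$, and let $\pi\in[1/4,3/4]$ and $\kappa\le1/8$. For all sample sizes and every proper learner, some distribution satisfying (2) with $\gamma=1$ and $H^*=\{x:x_r\ge1\}$ gives expected excess risk at least*
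$$c\min\{\kappa,\sqrt{r/n}\},$$
*where $c>0$ is absolute.*

Take $\mathcal H=\mathcal G$, $\gamma=1$, $n\ge64r$ and $\kappa=\sqrt{r/n}$, and let the two larger samples have size $n^2$. Every proper learner then has worst-case excess risk $\Omega((r/n)^{1/2})$, which is the rate obtained without bN data. Theorem 1 gives $O((r/n)^{3/4}\ln^2n)$.

With a linear model, the method of Hsieh et al. outputs a halfspace. No change to its first step, threshold, weights or loss can therefore close this gap in classification error.

### 4.3. Why Does the Rate Change at One Half?

Inside $H^*$ we have $b\le(1-\gamma)u$. If $\gamma>1/2$, a set with this property that contains little hidden mass is mostly positive. A false detection can then be relabeled at a profit, and Step 1 needs no P data.

If $\gamma\le1/2$, a biased region can have exactly the same $b$ and $u$ as an unbiased region with balanced classes. Relabeling the latter gains nothing, and only P data distinguish the two. Case (c) in Appendix A.2 turns this observation into a lower bound.

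## 5. Conclusion

Under localized bias, bN data can improve the rate of PU learning polynomially. We determined the worst-case extent of this improvement up to logarithms and showed that proper learners can miss it entirely. The logarithmic factors remain open, as does the behavior when $\gamma$ decreases to $1/2$ as the sample sizes grow.

## References

- Alon, N., Bassily, R., and Moran, S. Limits of private learning with access to public data. *NeurIPS*, 2019.
- Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.
- Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- Ben-David, S., Mansouri, F., Mehrotra, A., and Zampetakis, M. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.
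- du Plessis, M. C., Niu, G., and Sugiyama, M. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.
- Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. *NeurIPS*, 2019.
- Hsieh, Y.-G., Niu, G., and Sugiyama, M. Classification from positive, unlabeled and biased negative data. *ICML*, 2019. arXiv:1810.00846.
- Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Joffe, A. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2, 1974.
- Lee, J. H., Mehrotra, A., and Zampetakis, M. Smoothed analysis of learning from positive samples. arXiv:2504.10428, 2025.
- Liu, B., Lee, W. S., Yu, P. S., and Li, X. Partially supervised classification of text documents. *ICML*, 2002.
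- Mansouri, F. and Ben-David, S. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
- Niu, G., du Plessis, M. C., Sakai, T., Ma, Y., and Sugiyama, M. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NeurIPS*, 2016.
- Reeve, H. W. J., Cannings, T. I., and Samworth, R. J. Adaptive transfer learning. *Annals of Statistics*, 49, 2021.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Constants $C$ may change from line to line. They depend on $\gamma$ only when $\gamma>1/2$.

If $n_{\rm bN}\le n$, then $m=n$ and the PU learner suffices. By Section 2.2, we may thus assume that $n_{\rm bN}>n$, that $\Psi<1$, and that the third entry of the inner minimum is the smallest. In particular $\sqrt{\kappa d/(\gamma n)}\le\kappa<1$. Hence $n\ge2$ and
$$\frac{d}{\gamma N}\le\frac{d}{\gamma n}\le\sqrt{\frac{\kappa d}{\gamma n}}. \tag{4}$$

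We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. Let $\hat Q$ be the empirical measure of $r$ draws from $Q$, and let a class of sets induce at most $S$ labelings on any $2r$ points. With probability at least $1-\delta$, every $E$ in the class and every $t\in(0,1]$ satisfy
$$|\hat Q(E)-Q(E)|\le tQ(E)+\frac{C\ln(8S/\delta)}{tr}. \tag{5}$$
We apply concentration a bounded number of times, always with $\delta=1/n$. The failure events contribute $O(1/n)$ to the expected excess risk, which (4) absorbs.

Applying (5) to symmetric differences shows that each $D\in\mathcal G$ has a representative $D'\in\mathcal G_0$ with $u(D\triangle D')\le C\xi$. Together with Sauer's lemma, this gives
$$\min_{\mathcal G_0}L\le\inf_{\mathcal G}L+C\xi,\qquad|\mathcal G_0|\le(n+1)^d. \tag{6}$$

Set $M=1$ when $\gamma\le1/2$. Every set considered in Step 1 has the form $D\cap B$. Here $D\in\mathcal G$, and $B$ is either a difference of two unions of at most $M$ members of $\mathcal H$, or a symmetric difference of two members. These sets induce at most $2(N+1)^{d+2M(k+1)}$ labelings on $N$ points. Put
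$$\varepsilon=\frac{(d+(k+1)\Lambda)\Lambda}{\gamma N}.$$
By (5), each measure $\mu\in\{a,b,u\}$ used in Step 1 satisfies
$$|\hat\mu(E)-\mu(E)|\le t\,u(E)+C\gamma\varepsilon/t \tag{7}$$
for all such sets $E$ and all $t\in(0,1]$.

**Lemma 1.** *On the event (7), the list of every $D\in\mathcal G_0$ contains a pair $(T,W)$ with*
$$2h(D\setminus W)\le L(T)+C\varepsilon,\qquad u(W)\le C(\kappa+\varepsilon)/\gamma. \tag{8}$$

*Proof for $\gamma\le1/2$.* The set $W$ maximizes the empirical version $\hat\nu$ of
$$\nu=(1-\gamma/2)(u-a)-b=h-\tfrac\gamma2(b+h).$$
On subsets of $H^*$, (2) gives $\nu\ge h/2\ge\frac\gamma2(b+h)$. Outside $H^*$ we have $h=0$ and $\nu=-\frac\gamma2(b+h)$. Let $W^*=D\cap H^*$ and $Z=W\triangle W^*$. Then
$$\nu(W^*)-\nu(W)\ge\tfrac12\max\{h(Z),\gamma(b+h)(Z)\}.$$
Since $\hat\nu(W)\ge\hat\nu(W^*)$, applying (7) to $W^*\setminus W$ and $W\setminus W^*$ with $t=\gamma/96$ yields
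$$\max\{h(Z),\gamma(b+h)(Z)\}\le\gamma u(Z)/16+C\varepsilon. \tag{9}$$

Next, (7) with $t=1/13$ shows that $2\hat a-\frac54\hat u$ differs from $L-u/4$ by at most $u/4+C\varepsilon$. For every set $E$ that competes with $T$, we obtain
$$L(T)\ge\big(2\hat a-\tfrac54\hat u\big)(E)-C\varepsilon\ge L(E)-u(E)/2-C_0\varepsilon$$
with an absolute constant $C_0$. Put $g=L(T)+C_0\varepsilon$. As $L=u-2(b+h)$, this reads
$$u(E)\le2g+4(b+h)(E).$$
We apply it to $E=\emptyset$, $E=Z$ and $E=W^*$. Using (9) and (2), we get
$$g\ge0,\qquad u(Z)\le3g+C\varepsilon/\gamma,\qquad u(W^*)\le2g+4\kappa/\gamma.$$
Since $h(D\setminus W)=h(Z)$, a second use of (9) gives $2h(D\setminus W)\le g+C\varepsilon$.

If $L(T)\le2\kappa$, then $u(W)\le u(W^*)+u(Z)\le C(\kappa+\varepsilon)/\gamma$, so $(T,W)$ satisfies (8). Otherwise $L(T)>2\kappa\ge2h(D)$, and $(T,\emptyset)$ satisfies (8). ∎

*Proof for $\gamma>1/2$.* Now let $\nu=(1-\beta/2)u-2b$. With $t=\beta/12$, (7) gives $|\hat\nu-\nu|\le\beta u/4+C\varepsilon$. We have $L=\nu+\beta u/2-2h$ everywhere, and (2) gives $\nu\ge\beta u/2$ on subsets of $H^*$. Therefore
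$$L(E)\ge\hat\nu(E)+\beta u(E)/4-2h(E)-C\varepsilon, \tag{10}$$
$$\hat\nu(E)\ge\beta h(E)/4-C\varepsilon\qquad\text{if }E\subseteq H^*. \tag{11}$$

Let $h_j=h(D\setminus W_j)$, which is nonincreasing in $j$. Comparing $E_j$ with $\emptyset$ and with $(D\cap H^*)\setminus W_j$, and using (11), gives
$$\hat\nu(E_j)\ge\max\{0,\ \beta h_j/4-C\varepsilon\}.$$

Divide the $M$ rounds into consecutive groups of length $\ell$. If every group reduces $h_j$ by at least half, then $h_M\le1/N\le\varepsilon$. In this case we take $(T,W)=(\emptyset,W_M)$.

Otherwise $h_{j+\ell}\ge h_j/2$ for some $j$, and we take $(T,W)=(W_{j+\ell}\setminus W_j,\,W_j)$. The sets $E_i$ are disjoint, so
$$\hat\nu(T)\ge\ell\beta h_j/8-C\varepsilon\ge4h_j-C\varepsilon.$$
Since $h(T)\le h_j$, (10) gives $L(T)\ge2h_j-C\varepsilon$.

In both cases the first inequality of (8) holds. If $u(W)\le16\kappa/\beta$, so does the second. If not, then $\hat\nu(W)\ge0$ and (10) give $L(W)\ge2\kappa-C\varepsilon$, and the listed pair $(W,\emptyset)$ satisfies (8). ∎

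We turn to Step 2 and condition on the data of Step 1. By (6), the logarithm of the number of listed triples is at most $Cd\Lambda$. Apply (5) to the sets $W\setminus T$ with $t=\lambda$ and to the sets $W$ with $t=1/2$. Apply Hoeffding's inequality and a union bound to the $V$ terms. For all listed triples this gives
$$|(2\tilde a-\tilde u-L)(W\setminus T)|\le3\lambda u(W)+C\xi/\lambda,\qquad|\tilde u(W)-u(W)|\le u(W)/2+C\xi,$$
and an error of at most $C\sqrt{d\Lambda/m}$ in the $V$ term. With $\omega=\xi/\lambda+\sqrt{d\Lambda/m}$, we conclude that
$$J-C\omega\le\tilde J\le J+12\lambda u(W)+C\omega.$$

Compare the selected triple with the one that Lemma 1 provides for a minimizer of $L$ in $\mathcal G_0$. By (3), (6) and (8), the excess risk is at most
$$C\left(\xi+\varepsilon+\frac{\lambda(\kappa+\varepsilon)}{\gamma}+\omega\right)\le C\left(\varepsilon+\frac\xi\gamma+\sqrt{\frac{\kappa\xi}{\gamma}}+\sqrt{\frac{d\Lambda}{m}}\right).$$
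By (4), this is at most $C\Lambda^2\Psi$. ∎

### A.2. Proof of Theorem 2

We first give one construction that serves all cases. Its analysis combines the hypercube method of Assouad (1983) with a second-moment bound for mixtures (Ingster and Suslina, 2003).

Take $2d$ *cells*, arranged in $d$ pairs. The two cells of a pair receive opposite signs, uniformly and independently across pairs. Each cell consists of $K$ blocks of $q$ atoms. In each block one atom is *marked*, uniformly and independently. Write $\theta_z$ for the sign of the cell containing atom $z$.

An unmarked atom has masses $v^0=(a^0,b^0,h^0)$. A marked atom has masses $v^\pm=(a^\pm,b^\pm,h^\pm)$, according to its sign. When $q=1$, the triple $v^0$ serves only as a reference. The pairing makes the total masses of the cells deterministic, and further atoms with deterministic masses bring the totals to $\pi,\rho,\kappa$.

For $i\in\{0,+,-\}$ put $u^i=a^i+b^i+h^i$ and $\mu^i=a^i-b^i-h^i$. For a cell atom let $\mu_z=L(\{z\})$, and let $\bar\mu=\mathbb E\mu_z$. With $0/0=0$, define
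$$I_{\rm P}=\max_\pm\frac{n_{\rm P}(a^\pm-a^0)^2}{\pi a^0},\quad I_{\rm bN}=\max_\pm\frac{n_{\rm bN}(b^\pm-b^0)^2}{\rho b^0},\quad I_{\rm U}=\max_\pm\frac{n_{\rm U}(u^\pm-u^0)^2}{u^0}.$$
Finally let $I'=I_{\rm P}+I_{\rm U}$, $I=I'+I_{\rm bN}$ and $\Delta=2dK(\mu^+-\mu^-)$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose that $\mu^-\le\mu^0\le\mu^+$, that $I\le c_0$, and that either*

1. *$K=q=1$, or*
2. *$b^+=b^-\in\{0,b^0\}$ and $I'K/q\le c_0$.*

*Then every learner whose output $f$ takes values in $[-1,1]$ satisfies*
$$\mathbb E\ \frac12\sum_z(\mu_z-\bar\mu)(\theta_z-f(z))\ge\frac\Delta8, \tag{12}$$
*where the sum runs over cell atoms.*

*Proof.* We have $\mathbb E\sum_z(\mu_z-\bar\mu)\theta_z=\Delta/2$. It therefore suffices to show that $\Gamma=\mathbb E\sum_z(\mu_z-\bar\mu)f(z)$ is at most $\Delta/4$.

First let the sample sizes be independent Poisson variables with means $n_{\rm P},n_{\rm bN},n_{\rm U}$. Given the signs and marks, all counts at all atoms are then independent Poisson variables. Recall that
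$$1+\chi^2(\mathrm{Poi}(x')\,\|\,\mathrm{Poi}(x))=\exp\big((x'-x)^2/x\big),\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}.$$

Let $A_{z,\pm}$ be the event that $z$ is marked and $\theta_z=\pm1$. We claim that conditioning on this event changes the law of the data by at most $1/32$ in total variation. By convexity, it is enough to compare the laws given any two such events whose atoms lie in the same block. Only the pair of cells containing that block matters, and its $2K$ blocks are conditionally independent.

On the distinguished block, both laws are within $\frac12\sqrt{e^I-1}$ of the law in which every atom has masses $v^0$. In case 1 the same holds for the only other block.

In case 2, compare each other block with the following reference law. The bN counts have their true marginal law, which does not depend on the sign. Independently of them, the P and U counts have the Poisson laws given by $v^0$.

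Let $p_j$ be the posterior probability that atom $j$ is marked, given the bN counts. The likelihood ratio of the block is $\sum_jp_jY_j$, where $Y_j$ is the likelihood ratio of the P and U counts at atom $j$ when it is marked. Under the reference law the $Y_j$ are independent of each other and of $(p_j)$, with mean one and second moment at most $e^{I'}$. Hence
$$\chi^2\le(e^{I'}-1)\,\mathbb E\sum_jp_j^2.$$
If $b^\pm=b^0$, then $\sum_jp_j^2=1/q$. If $b^\pm=0$, the posterior is uniform on the atoms with no bN point, so
$$\mathbb E\sum_jp_j^2=\mathbb E\,\frac1{1+\mathrm{Bin}(q-1,e^{-I_{\rm bN}})}\le\frac{e^{I_{\rm bN}}}q\le\frac2q.$$
Under either sign, the other blocks together thus have $1+\chi^2\le\exp(8KI'/q)\le e^{8c_0}$. The claim follows for small $c_0$.

Now use the identity
$$\mu_z-\bar\mu=\sum_\pm(\mu^\pm-\mu^0)\Big(\mathbf 1_{A_{z,\pm}}-\frac1{2q}\Big).$$
By the claim, $|\mathbb E[(\mathbf 1_{A_{z,\pm}}-\frac1{2q})f(z)]|\le1/(32q)$. Also $\sum_\pm|\mu^\pm-\mu^0|=\mu^+-\mu^-$. Summing over the $2dKq$ atoms gives $\Gamma\le\Delta/32$ for Poisson sample sizes.

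Finally, take a learner for fixed sample sizes. Run it on the initial points of the Poisson samples if all three are large enough, and output $f=0$ otherwise. This event is independent of the instance and of the points. It has probability at least $1/8$, because an integer Poisson mean is also a median. The fixed-size learner therefore has $\Gamma\le\Delta/4$. ∎

For Theorem 2, the further atoms are $z_a,z_b,z_h$, which carry only $a$-, $b$- and $h$-mass respectively. Let $\mathcal G$ consist of the $2^d$ classifiers that label these atoms correctly and give opposite constant labels to the two cells of each pair. Let $\mathcal H$ consist of the regions $H^*$ that occur in the construction.

In every case below, $\bar\mu=0$ and $\mu^-\le\mu^0\le\mu^+$. The left side of (12) is then the contribution of the cells to the expected excess risk over the classifier $\theta\in\mathcal G$. The other atoms contribute a nonnegative amount.

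Let $\iota=1$ if $n_{\rm P}\le n_{\rm U}$, and $\iota=0$ otherwise. Put $\mathbf p=(\iota,0,-1)$. Moving masses along $\mathbf p$ affects only one sample, which has size $n$. We have $\Psi\le\Psi_1+\Psi_2+\Psi_3$, where
$$\Psi_1=\min\Big\{\kappa,\sqrt{\tfrac dn},\sqrt{\tfrac{\kappa d}{\gamma n}}\Big\},\qquad\Psi_2=\min\Big\{1,\sqrt{\tfrac dm}\Big\},\qquad\Psi_3=\min\Big\{\kappa,\sqrt{\tfrac dn},\tfrac k{\gamma N}\Big\}.$$
It suffices to treat each term separately. Below, $c_1$ is a sufficiently small absolute constant.

**(a) The term $\Psi_1$.** Let $\gamma'=\min\{1,\max(2\gamma,\kappa)\}$ if $\rho\ge1/8$, and $\gamma'=1$ otherwise. Take $K=q=1$ and
$$h^0=\frac\kappa{16d},\quad w=\frac{h^0}{\gamma'},\quad\alpha=c_1\min\{h^0,\sqrt{w/n}\},\quad v^0=(w,w-h^0,h^0),\quad v^\pm=v^0\pm\alpha\mathbf p.$$
The cells have $h$-mass $\kappa/8$ and $a$- and $b$-masses at most $1/8$. Their $b$-mass is zero if $\gamma'=1$. The construction is therefore feasible.

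Let $H^*$ consist of the cells and $z_h$. The hiding probability on the cells equals one if $\gamma'=1$, and is at least $\gamma'/2\ge\gamma$ otherwise. Thus (2) holds. Since $I\le4c_1^2$, Lemma 2 gives the lower bound $d\alpha/2$. This has order $\min\{\kappa,\sqrt{\kappa d/(\gamma'n)}\}$.

For $\rho\ge1/8$, this is at least a constant times $\Psi_1$. For $\rho<1/8$ we have $\kappa>1/8$, so it is at least a constant times $\min\{1,\sqrt{d/n}\}\ge\Psi/2$, and the theorem follows. From now on assume $\rho\ge1/8$.

**(b) The term $\Psi_2$.** Take $K=q=1$, $H^*=\{z_h\}$, $w=1/(32d)$ and $v^0=(w,w,0)$. Put $\alpha=c_1\min\{w,\sqrt{w/m}\}$ and $v^\pm=v^0\pm\alpha\mathbf p'$. Here $\mathbf p'$ is $(1,0,0)$, $(0,-1,0)$ or $(1,-1,0)$, according as the bN, P or U sample is the largest.

The largest sample is unaffected, so $I\le13m\alpha^2/w\le13c_1^2$. Lemma 2 gives the lower bound $d\alpha/2$, which has order $\Psi_2$.

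It remains to treat $\Psi_3$. If $n_{\rm bN}\le n$, then $\Psi\le2\Psi_2$. Otherwise $N\ge n$, and $\Psi_3\le2\Psi_1$ whenever $k<2d$ or $\gamma\le\kappa$. We may thus assume $n_{\rm bN}>n$, $k\ge2d$ and $\gamma>\kappa$. Put $\delta=c_1\Psi_3$. In cases (c) and (d) we use
$$K=\Big\lfloor\frac k{2d}\Big\rfloor,\qquad w=\frac\delta{\gamma dK},\qquad q=\Big\lfloor\frac\gamma{32\delta}\Big\rfloor.$$
These satisfy $dK\ge k/4$, $q\ge\gamma/(64\delta)$ and $2dKqw\le1/16$.

In both cases $H^*$ consists of $z_h$ and the $dK$ marked atoms of the negative cells, so $\mathcal H$ has VC dimension at most $k$. The cells will have $a$-mass at most $1/8$, $b$-mass at most $1/16$ and $h$-mass at most $4\delta\le\kappa$.

**(c) The term $\Psi_3$ for $\gamma\le1/2$.** Let
$$\alpha=(1+\iota)\gamma w/q\le w,\qquad v^0=v^+=(w+\alpha,w,0),\qquad v^-=v^0-2\gamma w\,\mathbf p.$$
The choice of $\alpha$ makes $\bar\mu=0$. Because $\gamma\le1/2$, all masses are nonnegative and the hiding probability $2\gamma/(1+2\gamma)$ is at least $\gamma$. Moreover
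$$I=I'\le16n\gamma^2w\le64c_1,\qquad I'K/q\le1024\,n\delta^2/d\le1024c_1^2.$$
Lemma 2 gives the lower bound $\delta/2$.

**(d) The term $\Psi_3$ for $\gamma>1/2$ and $n_{\rm bN}<n_{\rm U}$.** Here $n=n_{\rm P}<N=n_{\rm bN}$. Let
$$v^0=(w,w,0),\qquad v^+=(2w,0,0),\qquad v^-=(0,0,2w).$$
The hiding probability on $H^*$ is one. We have $I_{\rm U}=0$, $I_{\rm P}\le4nw$ and $I_{\rm bN}\le8Nw$. Hence $I\le192c_1$ and $I'K/q\le1024c_1^2$. Lemma 2 gives a lower bound of at least $\delta$.

**(e) The term $\Psi_3$ for $\gamma>1/2$ and $N=n_{\rm U}$.** We start with a base problem that need not satisfy (2), and then transform it into one that does. Take $K=q=1$ and
$$w=\frac1{16d},\qquad\alpha=\frac\delta d,\qquad v^0=(w,w-\alpha,\alpha),\qquad v^\pm=v^0\pm\alpha\mathbf p.$$
Then $I\le64c_1^2$. By Lemma 2, the cells contribute at least $\delta/2$ to the expected excess risk over $\theta$. Summed over the cells, $h$ equals $2\delta$ and $|a-b|$ is at most $4\delta$.

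Let $\mathbb F$ be a large finite field, and draw a uniformly random polynomial $\varphi$ over $\mathbb F$ of degree less than $k$. Attach a *tag* in $\mathbb F^2$ to each point in a cell. The tag is uniform on the graph of $\varphi$ if $s=-1$, and uniform on its complement if $s=+1$. The classifiers in $\mathcal G$ ignore tags.

Let $H^*$ consist of $z_h$ and all points whose tags lie on the graph. Then (2) holds with hiding probability one. Any $k$ distinct points of a graph determine $\varphi$. There are at most $|\mathbb F|^k$ regions, and a shattered set must consist of points with distinct tags on a common graph. Hence $\mathcal H$ has VC dimension at most $k$.

Any learner for the tagged problem defines a learner for the base problem, by attaching independent uniform tags to the training and test points in the cells. We compare the two learners conditionally on the signs and the untagged training data, including the values of $s$.

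Suppose that fewer than $k$ hidden U points fall in the cells. Counting the test point, at most $k$ tags are then drawn from the graph. Their first coordinates are distinct with probability $1-o(1)$ as $|\mathbb F|\to\infty$. At distinct arguments, their second coordinates are independent and uniform, by interpolation (Joffe, 1974). Given $\varphi$, every other tag is within $1/|\mathbb F|$ of uniform in total variation. The conditional contributions of the cells in the two problems therefore differ by $o(1)$, uniformly over learners.

By Markov's inequality, the remaining event has probability at most $2\delta n_{\rm U}/k\le4c_1$. In each problem, the positive and bN points of a cell have the same tag law. The contribution of the cells is consequently at most $\sum(|a-b|+h)\le6\delta$ in absolute value, for every classifier. The tagged learner thus has expected excess risk at least
$$\delta/2-48c_1\delta-o(1)\ge\delta/4$$
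for a sufficiently large field. This completes the proof. ∎

### A.3. Proof of Theorem 3

Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis. We apply Lemma 2 with $d_0=\lfloor(r-1)/2\rfloor\ge r/4$ pairs of cells and $K=q=1$. Set
$$\delta=c_1\min\{\kappa,\sqrt{d_0/n}\},\quad w=\frac1{128d_0},\quad\alpha=\frac\delta{d_0},\quad v^0=(w,0,\alpha),\quad v^\pm=v^0\pm\alpha\mathbf p.$$
Cell $j$ is the point $z_j=\mathbf e_j+\mathbf e_r$, for $j\le2d_0$. Each point $\mathbf e_j$ with $j\le 2d_0$ receives the deterministic masses $(0,w-\alpha,0)$. These $4d_0$ points have total mass $1/32$.

Place the remaining $a$-, $b$- and $h$-mass at $-\mathbf e_r$, $0$ and $\mathbf e_r$ respectively. Since $\pi\ge1/4$ and $\rho\ge1/8$, the first two of these points each have mass at least $1/16$. Condition (2) holds with $\gamma=1$ and $H^*=\{x_r\ge1\}$.

We have $I\le512c_1^2$, $\bar\mu=w-\alpha$ and $\mu_{z_j}-\bar\mu=L(\{z_j,\mathbf e_j\})$. View the learner's output as a function $f$ with values $\pm1$. Lemma 2 gives $\mathbb E\,S(f)\ge\delta/2$, where
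$$S(f)=\frac12\sum_jL(\{z_j,\mathbf e_j\})\big(\theta_{z_j}-f(z_j)\big)\le\frac1{32}.$$

The halfspace
$$f^*(x)=\operatorname{sign}\Big(-1-2x_r+5\sum_j\theta_{z_j}x_j\Big)$$
labels $-\mathbf e_r$, $0$ and $\mathbf e_r$ correctly, and gives both $z_j$ and $\mathbf e_j$ the label $\theta_{z_j}$. It remains to show that $R(f)-R(f^*)\ge S(f)$ for every halfspace $f$.

If the coefficient of $x_r$ in $f$ is nonnegative, then $f(-\mathbf e_r)\le f(0)$. One of these two points is misclassified, so $R(f)-R(f^*)\ge\frac1{16}-\frac1{32}\ge S(f)$.

If the coefficient is negative, then $f(\mathbf e_j)\ge f(z_j)$ for every $j$. The point $\mathbf e_j$ is purely negative, so replacing its label by $f(z_j)$ cannot increase the risk. After these replacements, the $4d_0$ points contribute exactly $S(f)$ to the excess risk over $f^*$, and the other three contribute a nonnegative amount.

The expected excess risk, averaged over the signs, is therefore at least $\delta/2$. Some choice of signs attains this bound. ∎
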